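# Short Proofs for Fair Multi-resource Allocation in Mobile Edge Computing with Multiple Access Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit fair multi-resource allocation of divisible tasks in mobile edge computing (MEC), where a user's bandwidth demand depends on the access point. Meskar and Liang proved that Maximum Task Product (MTP) satisfies Pareto Optimality (PO), Envy-Freeness (EF), and Sharing Incentive (SI) whenever it is defined, that is, whenever each user can run a positive number of tasks. They also proved that, with two or more access points, no rule satisfies PO, Strategy-Proofness (SP), and either EF or SI on all environments, bandwidth-only environments included. We give short, self-contained proofs of both results. EF and SI for MTP become two cases of one inequality, obtained by enlarging one user's bundle and rescaling. No prices, Lagrange multipliers, or duality are needed. Both impossibility results follow from one misreport in one two-user example.

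## 1 INTRODUCTION

A task offloaded in MEC occupies the wireless link of an access point (AP) and several computing resources on one of that AP's servers. Channel quality varies, so the same task may need little bandwidth at one AP and much more at another. Four properties are customarily asked of a rule that divides these resources:

- *Pareto Optimality (PO)*: no user can be helped without hurting another.
- *Envy-Freeness (EF)*: each user does at least as well with its own resources as with anyone else's.
- *Sharing Incentive (SI)*: each user does at least as well as under an equal split.
- *Strategy-Proofness (SP)*: false demand reports never pay.

Meskar and Liang [10] showed that PO and SP rule out each of EF and SI when there are several APs. They then showed that MTP, which maximizes the product of the users' task counts, has the three properties other than SP. The first proof classifies the efficient envy-free allocations in three lemmas. The second makes separate calculations for EF and SI with three families of Karush–Kuhn–Tucker (KKT) multipliers.

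This paper proves the same theorems without either apparatus. The statements belong to [10], and our contributions are the following proofs:

- We obtain both impossibility results [10, Theorems 1 and 2] from a single argument that covers every number of APs greater than one. As in [10], the counterexample has two users and bandwidth as its only resource.
- We obtain PO, EF, and SI for MTP [10, Theorems 3–5] in every environment where each user can run a positive number of tasks. The key fact is that if $k$ users handed all their resources, and all idle resources, to one of them, that user's task count would grow by a factor of at most $k$. EF is the case of two users, and SI is the case of all users.

Sec. 2 reviews earlier proofs and the ideas we borrow. Sec. 3 sets up the model, Sec. 4 contains the proofs, and Sec. 5 concludes.

## 2 RELATED WORK

Maximizing a product of utilities goes back to Nash [11]. For concave utilities that are homogeneous of degree one, Eisenberg [5] showed that the maximizer is a competitive equilibrium with equal incomes; see also Garg *et al.* [6]. Such an equilibrium satisfies EF and SI, and Nguyen *et al.* [12] use the market approach to obtain these properties in fog computing. Eisenberg's theorem applies to the MEC utilities too. However, the work then lies in constructing equilibrium prices, which play the role of the multipliers in [10]. Our proof needs no such construction.

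The closest price-free arguments perturb the maximizer. For additive valuations, moving a small piece from an envied agent to the envious one raises the product; see Segal-Halevi and Sziklai [15] and Nishimura and Sumita [13]. SI then follows by summing the no-envy inequalities. That step fails in MEC, where a user may value the whole system more than the sum of the allocated bundles. Another perturbation yields the proportional fairness inequality of Kelly *et al.* [9]: the relative utility changes from the maximizer to any feasible point have a nonpositive sum. Our Lemma 1 can also be deduced from that inequality, and we claim no novelty for perturbing the product. The simplification is a single rescaling step that works directly for the non-additive utilities and gives EF and SI together. Our passage from the two-user bound to EF is the standard observation that, for two agents with convex preferences, the equal-split guarantee implies no envy [16].

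The conflict between efficiency and incentives originates with Hurwicz [8], who used a symmetric two-agent economy in which one agent or the other can manipulate. We use the same pattern. Schummer [14] proved that efficient strategy-proof rules for two agents with linear preferences are dictatorial, and Cho and Thomson [4] proved an impossibility under equal treatment of equals for any number of agents. Aziz and Ye [1] and Bu *et al.* [3] give related results in cake cutting. Recently, Bhattacharya and Khare [2] treated division into two intervals by characterizing the efficient envy-free allocations and then following a chain of five preference profiles. Our proof invokes none of these results and needs no characterization. Its grouping of APs comes from [10], and its misreport is a numerical instance of the one used there.

## 3 SYSTEM MODEL AND ALLOCATION PROPERTIES

We write the model of [10] in vector form. An *environment* has finite sets of APs $\mathcal E$, of users $\mathcal J$, and of computing resources $\mathcal R$, together with a finite nonempty set of servers $\mathcal S_e$ at each AP $e$. Let $n=|\mathcal J|$. The environment is *bandwidth-only* if $\mathcal R=\emptyset$.

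A *bundle* $A$ is a nonnegative vector with a coordinate $A_{e,s,r}$ for each computing resource on each server and a coordinate $A^{\mathrm{BW}}_e$ for each link. Bundles are compared coordinatewise. The capacities form a bundle $c$, with $c_e^{\mathrm{BW}}=1$. A *division* is a list of bundles $(B_j)_{j\in\mathcal J}$ with $\sum_j B_j\le c$.

Tasks are divisible. One task of user $j$ needs $d_{j,r}\ge0$ of each computing resource $r$, and $d^{\mathrm{BW}}_{j,e}>0$ of the link if it runs at AP $e$. A task vector $x_j=(x_{j,e,s})\ge0$ contains $|x_j|=\sum_{e,s}x_{j,e,s}$ tasks and consumes the bundle $D_jx_j$ given by

$$
(D_jx_j)_{e,s,r}=d_{j,r}\,x_{j,e,s},\qquad
(D_jx_j)^{\mathrm{BW}}_e=d^{\mathrm{BW}}_{j,e}\sum_{s\in\mathcal S_e}x_{j,e,s}.
$$

A task allocation $(x_j)_{j\in\mathcal J}$ is *feasible* if the bundles $D_jx_j$ form a division.

The utility of a bundle is the largest number of tasks that fit in it:

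$$
\begin{aligned}
u_j(A)&=\max\{|z| : z\ge0,\ D_jz\le A\}\\
&=\sum_{e\in\mathcal E}\min\Bigg\{\frac{A^{\mathrm{BW}}_e}{d^{\mathrm{BW}}_{j,e}},\ \sum_{s\in\mathcal S_e}\ \min_{r:\,d_{j,r}>0}\frac{A_{e,s,r}}{d_{j,r}}\Bigg\},
\end{aligned}\tag{1}
$$

where an empty minimum is $+\infty$. The second line is the formula used in [10]. The two lines agree because each server caps its own tasks and each link caps the total at its AP.

By (1), $u_j$ is nondecreasing and $u_j(D_jx_j)=|x_j|$. Also, every division $(B_j)$ contains a feasible task allocation with task counts $u_j(B_j)$. Thus *divisions and feasible task allocations achieve the same utility vectors*, and we may work with either. Finally, task vectors can be scaled and added, so for all bundles $A,B$ and all $\alpha>0$,

$$
u_j(\alpha A)=\alpha\,u_j(A),\qquad u_j(A+B)\ge u_j(A)+u_j(B).\tag{2}
$$

**Definition 1 (Resource Allocation Rule).** A rule selects a feasible task allocation $(x_j)$ from the reported demands and gives user $j$ the bundle $A_j=D_jx_j$. It is therefore non-wasteful in the sense of [10].

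The next three properties must hold in every environment in the rule's domain, with utilities computed from the reported demands.

**Definition 2 (Pareto Optimality (PO)).** No division $(B_j)$ has $u_j(B_j)\ge u_j(A_j)$ for all $j$ with at least one strict inequality.

**Definition 3 (Envy-Freeness (EF)).** For all users $i,j$, we have $u_i(A_j)\le u_i(A_i)$.

**Definition 4 (Sharing Incentive (SI)).** For every user $i$, we have $u_i(A_i)\ge u_i(c/n)$.

**Definition 5 (Strategy-Proofness (SP)).** With the other reports fixed, no user obtains a bundle of higher true utility by misreporting its demands than by reporting them truthfully.

## 4 FAIR MULTI-RESOURCE ALLOCATION WITH MAXIMUM TASK PRODUCT

We first show that SP must be given up, and then that MTP has the other three properties. The two proofs are independent.

### 4.1 Impossibility Results

**Theorem 1.** *Fix any set of at least two APs. No rule whose domain includes the two-user bandwidth-only environments on these APs satisfies PO, EF, and SP. No such rule satisfies PO, SI, and SP.*

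*Proof.* Suppose that a rule satisfies PO, SP, and at least one of EF and SI. Split the APs into nonempty groups $G_1$ and $G_2$. A user has *type* $(p,q)$ if its demand is $|G_1|/p$ at each AP of $G_1$ and $|G_2|/q$ at each AP of $G_2$. If its average bandwidth shares in the two groups are $(a,b)$, then by (1) it runs $pa+qb$ tasks. The groups therefore act as two divisible goods of unit size, and PO forces both to be fully allocated.

Let users 1 and 2 have true types $(2,1)$ and $(1,2)$. Each group supports at most two tasks, so under truthful reports some user runs at most two. By symmetry, let it be user 1.

Now let user 1 report $(2,3)$. It receives some shares $(a,b)$, and user 2 receives $(1-a,1-b)$. Evaluating by the reported types, we find:

- $b>0$. Otherwise user 1 values its bundle at no more than $2$, whereas it values user 2's bundle at no less than $3$ and the equal split at $5/2$. Both EF and SI would fail.
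- $a=1$. Otherwise, for small $\varepsilon>0$, user 1 could give up $\varepsilon$ of $G_2$ in return for $2\varepsilon$ of $G_1$. User 2 would be indifferent and user 1 would gain $4\varepsilon-3\varepsilon>0$, contrary to PO.

The misreport thus gives user 1 true utility $2a+b>2$, contrary to SP. □

### 4.2 MTP and Properties

MTP selects any solution of

$$
\underset{x\ge0}{\text{maximize}}\quad\sum_{j\in\mathcal J}\log|x_j|
\qquad\text{subject to}\quad\sum_{j\in\mathcal J}D_jx_j\le c,\tag{3}
$$

which is problem (20) of [10]. We assume that $u_j(c)>0$ for every user. This is implicit in [10], since otherwise the objective is identically $-\infty$. The feasible set is compact and the equal split gives every user positive utility, so a solution exists and all its task counts are positive.

Fix a solution, and write $A_j=D_jx_j$ and $t_j=u_j(A_j)>0$. Since divisions and feasible task allocations achieve the same utilities,

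$$
\prod_{j\in\mathcal J}u_j(B_j)\le\prod_{j\in\mathcal J}t_j\qquad\text{for every division }(B_j).\tag{4}
$$

**Lemma 1.** *Let $K$ be a set of $k$ users, and let $P=c-\sum_{j\notin K}A_j$ be everything that the other users do not hold. Then $u_i(P)\le k\,t_i$ for every $i\in K$.*

*Proof.* Let $\delta>0$, and add $\delta P$ to user $i$'s bundle. The users in $K$ now hold at most $(1+\delta)P$ in total, so dividing each of their bundles by $1+\delta$ yields a division again.

By (2), the first step multiplies the product of utilities by at least $1+\delta\,u_i(P)/t_i$, and the second divides it by $(1+\delta)^k$. Hence (4) gives

$$
1+\delta\,\frac{u_i(P)}{t_i}\le(1+\delta)^k .
$$

Subtract $1$, divide by $\delta$, and let $\delta\to0$. □

**Theorem 2.** *In every environment with $u_j(c)>0$ for all users $j$, every MTP allocation satisfies PO, EF, and SI.*

*Proof.* **PO.** All $t_j$ are positive, so a Pareto improvement would have a larger product, contrary to (4).

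**EF.** For $i\ne j$, take $K=\{i,j\}$. Then $A_i+A_j\le P$, so (2) and Lemma 1 give

$$
t_i+u_i(A_j)\le u_i(P)\le2t_i .
$$

Hence $u_i(A_j)\le t_i$.

**SI.** Take $K=\mathcal J$. Then $P=c$, so (2) and Lemma 1 give $u_i(c/n)=u_i(c)/n\le t_i$. □

## 5 CONCLUSION

We have reproved the five theorems of Meskar and Liang [10] under their original hypotheses. One misreport in a bandwidth-only example gives both impossibility results for any number of APs greater than one. Wherever MTP is defined, its PO is immediate and one rescaling inequality gives both EF and SI. The rescaling uses only that utilities are nondecreasing and satisfy (2), so the arrangement of servers and links plays no further role in the proof.
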